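# The minimax regret of dynamic pricing under a contextual MNL demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices up to $K$ products in each of $T$ periods. Customers follow an unknown multinomial logit (MNL) model with adversarial $d$-dimensional features, parameter norm at most $W$, and feature-dependent price sensitivities at least $L$. Goyal and Perivier obtained regret $O(d\sqrt T\log T)$, with a constant that can be exponentially large. We determine the minimax regret for $d\ge3$ and $W\ge\max\{1,16L\}$. For fixed $W,L,K$, it is of order $T^{2/3}$ when $T\le d^3$, and of order $\sqrt{dT\log(eT/d^3)}$ when $T\ge d^3$. For all sufficiently large $T$, it equals
$$\frac{\sqrt W}{L\log(e+W)}\sqrt{dT\log T}$$
up to absolute constant factors, whatever the value of $K$. Both upper bounds are attained in polynomial time.

## 1. Introduction

We study the revenue that a seller must lose when it prices substitutable products while learning their demand from purchases. This question arises in online marketplaces, where products and customers change from one visit to the next and are described by features. Our aim is to find the exact order of the loss.

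**Problem formulation.** In each period, a customer considers at most $K$ products. The seller sees their features and prices them. At price $p$, a product with features $x\in\mathbb R^d$ has utility $x^\top\theta^*-p\,x^\top\alpha^*$, where $\theta^*$ and $\alpha^*$ are unknown. The customer makes an MNL choice, which is the only feedback. An adversary selects the features, and regret is measured against a seller who knows the parameters.

**Literature review.** Broder and Rusmevichientong (2012) showed that uninformative prices force regret $\Omega(\sqrt T)$ even without features. Javanmard, Nazerzadeh and Shao (2020) studied the present model with i.i.d. features. Goyal and Perivier (2021, Theorem 1) allowed adversarial features and proved the bound $Cd\sqrt T\log T$. Their constant involves $1/\kappa_1$, where the curvature parameter $\kappa_1$ can be exponentially small.

For one product and adversarial features, Xu and Wang (2024) proved an $O(\sqrt{dT\log T})$ bound with curvature-dependent constants. They also gave an $\Omega(\sqrt{dT})$ lower bound, leaving a logarithmic gap. Zhao, Jiang and Yu (2024) obtained similar rates for stochastic features.

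For several products, the best guarantees we know come from joint assortment and pricing. Erginbas, Courtade and Ramchandran (2025) obtained $\tilde O(d\sqrt{KT}/L)$ for stochastic features and $W=1$. Their $\Omega(d\sqrt T/L)$ lower bound concerns the joint problem. Zhang, Han, Shan, Blanchet and Zhou (2026) improved the leading term to $\tilde O(W\sqrt{dT\log N}/L)$ for $N$ products, where $\tilde O$ hides logarithms of $T$ and $K$.

### 1.1. Our contributions

Define
$$D(z)=\begin{cases}z^{1/3},&0<z\le d^3,\\ d\log(ez/d^3),&z\ge d^3,\end{cases}\qquad\qquad \Gamma=\frac{e+W}{\log^2(e+W)}.$$

**Every dimension and horizon.** Theorem 1 gives regret $O(\sqrt{TD(T)})$. The hidden factor is polynomial in $W$, $1/L$ and $\log K$, and no term involves $\kappa_1$. In particular, the regret is $O(T^{2/3})$ uniformly in $d$, which is below $\sqrt{dT}$ when $T\ll d^3$. This is consistent with the lower bound of Xu and Wang, whose instances have parameter norm of order $\sqrt d$.

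**Long horizons.** Theorem 2 gives regret $C\sqrt{\Gamma dT\log T}/L$ for large $T$, with $C$ absolute. For pricing, this replaces the factor $W$ of Zhang et al. (2026) by $\sqrt W/\log W$ and removes all dependence on the number of products.

**Matching lower bound.** Theorem 3 shows that Theorem 1 is optimal in $(d,T)$ and that Theorem 2 is optimal in all five parameters. The hard instances have one product, so the factor $\sqrt{\log T}$ in the bound of Xu and Wang is necessary.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. For probability vectors, $H(q,q')=\|\sqrt q-\sqrt{q'}\|$. We set $\phi(z)=e^z-1-z$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2. Multi-product dynamic pricing

### 2.1. Model setting and preliminaries

In each period $t\le T$:

1. The seller sees $x_{t,1},\dots,x_{t,k_t}\in\mathbb R^d$, where $1\le k_t\le K$, and posts a price vector $p_t$.
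2. The customer selects $i_t\in\{0,\dots,k_t\}$ with law $q_t(\gamma^*,p_t)$, and the seller observes $i_t$.

Here $0$ denotes no purchase. For $\gamma=(\theta,\alpha)$,
$$q_{t,j}(\gamma,p)=\frac{e^{u_j}}{\sum_{i=0}^{k_t}e^{u_i}},\qquad u_0=0,\qquad u_j=x_{t,j}^\top\theta-p_jx_{t,j}^\top\alpha .$$
The features may depend on $\gamma^*$ and on the past. The seller knows $T,K,W,L$. We keep the boundedness assumptions of Goyal and Perivier.

**Assumption 1.** $\|\gamma^*\|\le W$, and $\|x_{t,j}\|\le1$ for all $t,j$.

**Assumption 2.** $x_{t,j}^\top\alpha^*\ge L>0$ for all $t,j$.

These imply $L\le W$. Set
$$\Lambda=3+2W+\log K,\qquad X=1+4\Lambda/L,\qquad G=WX.$$

**Pricing policy and benchmark.** A *market* is a list of at most $K$ pairs $(a_j,b_j)$. It has attractions $v_j(p)=e^{a_j-b_jp_j}$, MNL probabilities $q_j(p)$ and revenue $r(p)=\sum_jp_jq_j(p)$. We call it *regular* if $a_j\le2W$ and $b_j\ge L/2$ for all $j$. Its optimal revenue $B$ and optimal prices satisfy
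$$B=\sum_j\frac{e^{a_j-1-b_jB}}{b_j},\qquad p_j^*=B+\frac1{b_j}.\tag{1}$$
This is known (Javanmard et al. 2020, Proposition 3.1) and is rederived in Lemma 4. Write $\Delta(p)=B-r(p)$.

The true market in period $t$ has $a_j=x_{t,j}^\top\theta^*$ and $b_j=x_{t,j}^\top\alpha^*$. If $\Delta_t$ is its loss function, the regret of a policy $\pi$ is $R^\pi(T)=\mathbb E\sum_t\Delta_t(p_t)$. The minimax regret $R^*(T)$ is the infimum over policies of the supremum over instances satisfying Assumptions 1 and 2.

### 2.2. Dynamic pricing policy

We maintain a log-concave distribution $\rho$ on $\mathbb R^{2d}$, initially $N(0,\sigma^2I)$. If $\rho$ has mean $\mu$ and covariance $\Sigma$, a *center* of $\rho$ is any point $g$ with
$$\|g-\mu\|_{\Sigma^{-1}}\le\min\{1/10,\ L/(4\sigma)\}.$$
Two operations modify $\rho$. We renormalize after each multiplication.

**Estimate.** Consider the affine functions $x_{t,j}^\top\alpha-L$ and $W-x_{t,j}^\top\theta$, for $j\le k_t$. Compute a center $g$. If one of these functions $f$ has $f(g)<-L/2$, multiply the density of $\rho$ by $\exp(Lf/(4\sigma^2))$ and repeat. We call this a *correction*. Otherwise return $\gamma_t=g$ and $\rho_t=\rho$.

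**Update.** Multiply the density of $\rho$ by $\sqrt{q_{t,i_t}(\gamma,p_t)}$.

The market $(\hat a,\hat b)$ defined by $\gamma_t$ is regular. Let $\hat B_t$ and $\hat p_t$ be its optimal revenue and prices.

> **Algorithm 1: Pricing with flat-price experiments**
>
> **Input:** $\sigma>0$ and $\varepsilon\in(0,1]$.
>
> In each period, run Estimate and then do one of the following.
> - With probability $1-\varepsilon$, post $\hat p_t$ and ignore the purchase.
> - With probability $\varepsilon/2$, post $\hat p_t$ and run Update.
> - With probability $\varepsilon/2$, price every product at $\hat B_t$ and run Update.

**Running time.** The negative log density of $\rho$ is explicit, with Hessian between $\sigma^{-2}I$ and $(\sigma^{-2}+TX^2)I$. Its mean and covariance can therefore be estimated by log-concave sampling (Lovász and Vempala 2007). Lemma 1 bounds the expected number of corrections by a polynomial. Cap their number at $T$ times this bound, and post zero prices if the cap is exceeded. Take enough samples that all estimates are accurate with probability $1-1/T$. The total time is then polynomial in $d,K,T,W,1/L$, and failures add at most $C\Lambda/L$ to the regret.

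**Theorem 1.** *Let $T_1=G^4\Lambda^2T$ and $D_1=D(T_1)$. With $\sigma^2=W^2/\min\{d,T_1^{1/3}\}$ and $\varepsilon=\min\{1,\Lambda\sqrt{D_1/T}\}$, Algorithm 1 satisfies*
$$R^\pi(T)\le\frac CL\Big(\Lambda\sqrt{TD_1}+\Lambda^2D_1\Big).$$

The proof is in Appendix B.

### 2.3. High level ideas and sketch of the proof

As in Foster, Kakade, Qian and Rakhlin (2021), we reduce regret to online estimation in Hellinger distance. Let
$$h_t(p)=\mathbb E_{\gamma\sim\rho_t}H^2\big(q_t(\gamma,p),q_t(\gamma^*,p)\big),\qquad \mathcal E(n)=\frac{W^2}{\sigma^2}+3d\log\Big(1+\frac{n\sigma^2X^2}d\Big).$$

**Lemma 1.** *Suppose that all prices lie in $[0,4\Lambda/L]$. Let $I_t$ indicate that Update is run in period $t$. Suppose that $I_t$ is decided before the purchase and that $\mathbb E\sum_tI_t\le n$.*

1. *Estimate always terminates, the expected total number of corrections is at most $16\sigma^2\mathcal E(n)/L^2$, and $\mathbb E\sum_tI_th_t(p_t)\le\mathcal E(n)$.*
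2. *If $n=T$, there is a Gaussian $\nu$ with mean $\gamma^*$ such that $\mathbb E\,e^{\mathrm{KL}(\nu\|\rho_t)}\le e^{\mathcal E(T)/2}$ for every $t$.*

This lemma combines three known ideas: Hellinger bounds for tempered posteriors (Zhang 2006), Gaussian comparators (Kakade and Ng 2004), and projecting exponential weights so that their mean is feasible (van der Hoeven, van Erven and Kotłowski 2018). The bound depends on the number of updates rather than on $T$, which is what yields the rate $T^{2/3}$.

Mixture predictions avoid curvature constants in logistic regression (Foster, Kale, Luo, Mohri and Sridharan 2018). However, a mixture of MNL models cannot be priced by (1). We show that the single parameter $\gamma_t$ predicts nearly as well.

**Lemma 2.** *For every $p$, we have $H^2(q_t(\gamma_t,p),q_t(\gamma^*,p))\le324\,h_t(p)$.*

Finally, accuracy at just two price vectors controls the revenue loss, however small the individual purchase probabilities are.

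**Lemma 3.** *Let $(a,b)$ and $(\hat a,\hat b)$ be regular markets on the same products. Let $\hat B,\hat p$ be optimal for the second, and let $p^\flat=(\hat B,\dots,\hat B)$. Put*
$$h=H^2(q(\hat p),\hat q(\hat p))+H^2(q(p^\flat),\hat q(p^\flat)).$$
*The losses in the first market satisfy $\Delta(\hat p)\le C\Lambda^2h/L$ and $\Delta(p^\flat)\le\Delta(\hat p)+2/L$.*

Thus experiments cost $\varepsilon T/L$, and estimation errors cost $C\Lambda^2\mathcal E(\varepsilon T)/(L\varepsilon)$. Theorem 1 balances the two.

## 3. Improved policy for long horizons

### 3.1. Dynamic pricing policy

We keep the estimator and change the experiments. Let $\hat q=q_t(\gamma_t,\hat p_t)$, and define
$$\xi_j=\max\Big\{1,\ \log\frac{\hat q_j}{1-\hat q_j}\Big\}.$$
Let $p^{(j)}$ be $\hat p_t$ with the price of product $j$ raised by $\xi_j/\hat b_j$. Let $\varsigma_t$ approximate, within a factor two, the largest standard deviation under $\rho_t$ of the $2k_t$ variables $x_{t,j}^\top\theta$ and $x_{t,j}^\top\alpha$.

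> **Algorithm 2: Pricing with single-product experiments**
>
> **Input:** $\sigma=W$, $\tau=(\log T)^{-3}$ and $\varepsilon=\sqrt{\Gamma d\log T/T}$, with $T$ large enough that $K\varepsilon\le1$.
>
> In each period:
> - Run Estimate.
> - If $\varsigma_t>\tau$, price all products at $0$ or all at $1/L$, with equal probability.
> - Otherwise, post each $p^{(j)}$ with probability $\varepsilon e^{-\xi_j}$, and post $\hat p_t$ with the remaining probability.
> - Run Update.

**Theorem 2.** *There is a threshold $T_0(d,K,W,L)$ such that, for $T\ge T_0$, Algorithm 2 satisfies*
$$R^\pi(T)\le\frac CL\sqrt{\Gamma\,dT\log T}.$$

Our threshold $T_0$ can be exponentially large in the model constants. Theorem 1 needs no threshold.

### 3.2. High level ideas and sketch of the proof

The test on $\varsigma_t$ makes the estimated market accurate in all but polylogarithmically many periods, in expectation. In the accurate periods, the main loss comes from errors in the price sensitivities.

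Consider a product whose purchase odds $\omega$ are large. A small price change gives information of order $1/\omega$ per unit of lost revenue. Raising the price until the odds equal one gives order $(\log^2\omega)/\omega$. Since $\omega=O(1+W)$ at optimal prices, this produces the factor $\Gamma$. The costs of the experiments are weighted by purchase probabilities, so their sum does not grow with $K$. Appendix C contains the proof.

## 4. Matching lower bound

### 4.1. Minimax regret

**Theorem 3.** *Let $d\ge3$, $W\ge\max\{1,16L\}$ and $T\ge(e+W)\log^4(e+W)$. Then*
$$R^*(T)\ge\frac cL\sqrt{\Gamma\,T\,D(T/\Gamma)}.$$
*The hard instances have one product per period and features fixed in advance.*

**Corollary 1.** *Let $d\ge3$ and $W\ge\max\{1,16L\}$.*

1. *For all $T\ge1$, $R^*(T)=\Theta(\sqrt{TD(T)})$, with constants depending only on $W,L,K$.*
2. *For $T$ above a threshold depending on $d,K,W,L$, $R^*(T)=\Theta(\sqrt{\Gamma dT\log T}/L)$, with absolute constants.*

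### 4.2. High level ideas and sketch of the proof

We combine the uninformative prices of Broder and Rusmevichientong (2012) with the geometrically growing contexts that Li, Wang and Zhou (2019) used for linear bandits.

One parameter coordinate stores several signs as digits in base four. Each phase magnifies one digit and cancels the preceding digits through two known coordinates. All markets then have the same demand at one common price, so learning any digit costs revenue. The norm constraint permits about $D(T/\Gamma)$ digits in total, and each creates a separate pricing problem. Appendix D contains the proof.

## 5. Conclusion

We have determined the minimax regret of adversarial contextual MNL pricing in $(d,T)$ at every horizon, and in all parameters at long horizons. The optimal dependence on $W,L,K$ at short horizons remains open. It would also be useful to attain these rates with updates as cheap as an online Newton step.

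## References

- Bertsimas, D., Vempala, S. (2004). Solving convex programs by random walks. *J. ACM*.
- Brascamp, H., Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*.
- Broder, J., Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*.
- Erginbas, Y., Courtade, T., Ramchandran, K. (2025). Online assortment and price optimization under contextual choice models. arXiv:2503.11819.
- Foster, D., Kakade, S., Qian, J., Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D., Kale, S., Luo, H., Mohri, M., Sridharan, K. (2018). Logistic regression: the importance of being improper. *COLT*.
- Goyal, V., Perivier, N. (2021). Dynamic pricing and assortment under a contextual MNL demand. arXiv:2110.10018.
- van der Hoeven, D., van Erven, T., Kotłowski, W. (2018). The many faces of exponential weights in online learning. *COLT*.
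- Javanmard, A., Nazerzadeh, H., Shao, S. (2020). Multi-product dynamic pricing in high-dimensions with heterogeneous price sensitivity. arXiv:1901.01030.
- Kakade, S., Ng, A. (2004). Online bounds for Bayesian algorithms. *NeurIPS*.
- Li, Y., Wang, Y., Zhou, Y. (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Lovász, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
- Xu, J., Wang, Y.-X. (2024). Pricing with contextual elasticity and heteroscedastic valuation. *ICML*.
- Zhang, T. (2006). From ε-entropy to KL-entropy. *Annals of Statistics*.
- Zhang, Y., Han, Y., Shan, H., Blanchet, J., Zhou, Z. (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.
- Zhao, Z., Jiang, F., Yu, Y. (2024). Contextual dynamic pricing: algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.

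## Appendix A. Log-concavity properties

**Proposition 1** (Lovász and Vempala 2007, Section 5). *Let $Y$ be a nonconstant linear function of a random vector with a log-concave density, and let $\varsigma$ be its standard deviation. Then:*

- *$\mathbb P(Y\ge\mathbb EY)\ge1/e$;*
- *the density of $Y$ is at most $1/\varsigma$;*
- *$\mathbb P(|Y-\mathbb EY|\ge r\varsigma)\le e^{1-r}$ for $r\ge1$.*

**Proposition 2** (Brascamp and Lieb 1976). *A density proportional to $e^{-U}$, with $\nabla^2U\succeq\sigma^{-2}I$, has covariance at most $\sigma^2I$.*

Both of our operations multiply the density by a log-concave function. Hence Proposition 2 applies to every $\rho$ and to all its exponential tilts.

A center is therefore within distance $L/4$ of the mean. In every direction, it is also within one tenth of a standard deviation of the mean. By Proposition 1, each closed halfspace containing a center has mass at least $1/e-1/10>1/4$. This use of approximate centroids follows Bertsimas and Vempala (2004).

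**Proof of Lemma 2.** Fix $t,p$ and omit them from the notation. For $0\le j\le k_t$, let
$$s_j=\sqrt{q_j(\gamma^*)},\qquad e_j^2=\mathbb E_\rho\big(\sqrt{q_j(\gamma)}-s_j\big)^2,\qquad \beta^2=\sum_je_j^2=h_t(p).$$
Since $H\le\sqrt2$, we may assume $\beta\le1/9$. As $\|s\|=1$, some index $i$ has $e_i\le\beta s_i$.

Fix $j$. By Markov's inequality, the event
$$|\sqrt{q_i(\gamma)}-s_i|\le3e_i,\qquad|\sqrt{q_j(\gamma)}-s_j|\le3e_j$$
has mass at least $7/9>3/4$. The function $\log(q_j/q_i)$ is linear in $\gamma$. The set where it is at least its value at $\gamma_t$ thus has mass at least $1/4$, and so does the set where it is at most that value. Both sets meet the event above. Consequently
$$\frac{s_j-3e_j}{1+3\beta}\ \le\ z_j:=s_i\sqrt{\frac{q_j(\gamma_t)}{q_i(\gamma_t)}}\ \le\ \frac{s_j+3e_j}{1-3\beta}.$$
It follows that $|z_j-s_j|\le\frac92(e_j+\beta s_j)$ for every $j$, so $\|z-s\|\le9\beta$. Finally, $\sqrt{q(\gamma_t)}=z/\|z\|$, and $\big\|z/\|z\|-s\big\|\le2\|z-s\|\le18\beta$. ∎

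## Appendix B. Dynamic pricing technical proofs

### B.1. Proof of Theorem 1

We first record the structure of a market. Define
$$V(\beta)=\sum_je^{a_j-1-b_j\beta},\qquad F(\beta)=\sum_j\frac{e^{a_j-1-b_j\beta}}{b_j}-\beta.$$
Then $F'=-(1+V)$, so $F$ has a unique zero $B>0$. Let $p^*$ be given by (1), and let $v_j^*=v_j(p^*)$.

**Lemma 4.** *In a regular market, for every $p$,*
$$B-r(p)=\sum_j\frac{q_j(p)}{b_j}\,\phi\big(b_j(p_j-p_j^*)\big).\tag{2}$$
*Moreover, $1+V(B)\le\Lambda$, $B\le p_j^*\le2\Lambda/L$, $v_j^*\le\max\{1,2W\}$, and*
$$\beta F''(\beta)\le\Lambda|F'(\beta)|\qquad(\beta\ge0).\tag{3}$$

A price bound of this order also appears in Zhang et al. (2026, Lemma 2.4).

**Proof of Theorem 1.** Condition on everything up to the end of Estimate in period $t$, and write $\mathbb E_t$ for the conditional expectation. By Lemmas 2 and 3,
$$\mathbb E_t\Delta_t(p_t)\le\frac\varepsilon L+\frac{C\Lambda^2}L\big(h_t(\hat p_t)+h_t(p_t^\flat)\big)=\frac\varepsilon L+\frac{2C\Lambda^2}{L\varepsilon}\,\mathbb E_t[I_th_t(p_t)].$$
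By Lemma 4, the prices satisfy the hypothesis of Lemma 1. With $n=\varepsilon T$, we obtain
$$R^\pi(T)\le\frac{\varepsilon T}L+\frac{C\Lambda^2\mathcal E(n)}{L\varepsilon}.$$

Put $\bar d=\min\{d,T_1^{1/3}\}$. Then
$$\mathcal E(n)=\bar d+3d\log\Big(1+\frac{nG^2}{\bar dd}\Big),\qquad nG^2\le\sqrt{T_1D_1}.$$
There are two cases.

- If $T_1\le d^3$, then $D_1=\bar d$ and $nG^2\le\bar d^2$. The inequality $\log(1+z)\le z$ gives $\mathcal E(n)\le4D_1$.
- If $z=T_1/d^3\ge1$, then $nG^2/d^2\le\sqrt{z\log(ez)}\le z$. Again $\mathcal E(n)\le4D_1$.

The theorem follows from $\varepsilon T\le\Lambda\sqrt{TD_1}$ and $1/\varepsilon\le1+\sqrt{T/D_1}/\Lambda$. ∎

### B.2. Proofs of the main lemmas

**Proof of Lemma 1.** Let $z=n\sigma^2X^2/d$, $s^2=\sigma^2/(1+z)$ and $\nu=N(\gamma^*,s^2I)$. We track $\Phi=\mathrm{KL}(\nu\|\rho)\ge0$. Its initial value satisfies
$$\Phi_0\le\frac{W^2}{2\sigma^2}+d\log(1+z).$$
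Since $ns^2X^2=dz/(1+z)\le d\log(1+z)$,
$$\Phi_0+ns^2X^2/4\le\mathcal E(n)/2.\tag{4}$$
Multiplying the density by $e^U$ and renormalizing changes $\Phi$ by $-\mathbb E_\nu U+\log\mathbb E_\rho e^U$.

*Corrections.* The function $f$ is affine and 1-Lipschitz. We have $\mathbb E_\nu f=f(\gamma^*)\ge0$ and $\mathbb E_\rho f\le-L/4$. By Proposition 2, the second derivative of $\lambda\mapsto\log\mathbb E_\rho e^{\lambda f}$ is at most $\sigma^2$. At $\lambda=L/(4\sigma^2)$, the change in $\Phi$ is thus at most
$$-\frac{\lambda L}4+\frac{\lambda^2\sigma^2}2=-\frac{L^2}{32\sigma^2}.$$
In particular, Estimate terminates.

*Updates.* Let $\delta_j$ be the utility of option $j$ under $\gamma$ minus its utility under $\gamma^*$. Under $\nu$, it is a centered Gaussian with variance at most $s^2X^2$. For each outcome $i$, Jensen's inequality gives
$$\mathbb E_\nu\log\frac{q_i(\gamma^*)}{q_i(\gamma)}=\mathbb E_\nu\Big[\log\sum_jq_j(\gamma^*)e^{\delta_j}-\delta_i\Big]\le\frac{s^2X^2}2.$$
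Hence the change in $\Phi$ is at most $s^2X^2/4+\log Z_t$, where
$$Z_t=\mathbb E_{\gamma\sim\rho_t}\sqrt{q_{i_t}(\gamma)/q_{i_t}(\gamma^*)}.$$
The expectation of $Z_t$ over the purchase is $1-h_t(p_t)/2$.

Sum all changes, and use $\log Z_t\le Z_t-1$, $\Phi\ge0$ and (4). This gives
$$\frac12\,\mathbb E\sum_tI_th_t(p_t)+\frac{L^2}{32\sigma^2}\,\mathbb E[\text{number of corrections}]\le\frac{\mathcal E(n)}2,$$
which proves part 1.

For part 2, a correction decreases $e^\Phi$. An update multiplies it by at most $e^{s^2X^2/4}$ in conditional expectation. Now apply (4) with $n=T$. ∎

**Proof of Lemma 4.** Put $z_j=b_j(p_j-p_j^*)$. Then $B=\sum_jv_j(p)e^{z_j}/b_j$ and $p_j-B=(1+z_j)/b_j$. Substituting these into
$$B-r(p)=q_0(p)\Big[B-\sum_j(p_j-B)v_j(p)\Big]$$
proves (2). Since $\phi\ge0$, it also proves (1).

Let $\lambda=\Lambda-2\ge1$, so that $Ke^{2W-1-\lambda}<1$. We have $\sum_jv_j^*/(b_jB)=1$. Therefore the products with $b_jB\le\lambda$ contribute at most $\lambda$ to $V(B)$, and the others contribute less than one. Thus $1+V(B)\le\Lambda$, and $p_j^*\le2(V(B)+1)/L\le2\Lambda/L$.

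Next, $v_j^*\le b_jB$ gives $v_j^*+\log v_j^*\le a_j-1$. Hence $v_j^*\le\max\{1,2W\}$.

Finally, split the sum $\beta F''(\beta)=\sum_jb_j\beta e^{a_j-1-b_j\beta}$ according to whether $b_j\beta\le\lambda$. Since $ze^{-z}$ decreases for $z\ge1$, the sum is at most $\lambda V(\beta)+\lambda$. This proves (3). ∎

**Proof of Lemma 3.** Lowering all prices lowers $q_0$. Hence
$$r(p^\flat)\ge\hat B(1-q_0(\hat p))\ge r(\hat p)-2/L,$$
which is the second claim. We prove the first in three steps.

*Step 1: identities.* Write
$$v_j=v_j(\hat p),\quad\hat v_j=\hat v_j(\hat p),\quad w_j=e^{a_j-1-b_j\hat B},\quad y_j=\frac{b_j}{\hat b_j}-1,\quad z_j=b_j(\hat B-B).$$
Then $y_j>-1$, $w_j=v_je^{y_j}$ and $v_j^*=w_je^{z_j}$. Let
$$S=\sum_j\frac{v_j\phi(y_j)}{b_j}=\sum_j\Big(\frac{w_j}{b_j}-\frac{v_j}{\hat b_j}\Big).$$
Using (2), $\hat B=\sum_j\hat v_j/\hat b_j$ and $F'\le-1$, we get
$$\Delta(\hat p)=\sum_j\frac{q_j(\hat p)}{b_j}\phi(y_j+z_j),\qquad F(\hat B)=S+\sum_j\frac{v_j-\hat v_j}{\hat b_j},\qquad|\hat B-B|\le|F(\hat B)|.\tag{5}$$

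*Step 2: the error in the optimal revenue.* Let $Z=1+\sum_j\hat v_j\le\Lambda$. If $h\ge1/(12Z)$, the claim follows from $\Delta(\hat p)\le2\Lambda/L$. Assume that $h<1/(12Z)$.

At both price vectors, $\hat q_0\ge1/(eZ)>4h$. Hence $\sqrt{q_0/\hat q_0}\in[1/2,3/2]$, and
$$\big\|\sqrt{q/q_0}-\sqrt{\hat q/\hat q_0}\big\|\le\frac{2H(q,\hat q)}{\sqrt{q_0\hat q_0}}\le CZ\sqrt h.$$
The attractions at $p^\flat$ are $ew_j$ and $e\hat v_j$. So $\sqrt v$, $\sqrt{\hat v}$ and $\sqrt w$ are within distance $CZ\sqrt h$ of one another.

For $y\ge-1$ we have $\phi(y)\le C(e^{y/2}-1)^2$, because the ratio has finite limits at $0$ and $\infty$. Thus, with $U=C_1Z^2h/L$ for an absolute constant $C_1$,
$$S\le U,\qquad\sum_j\frac{(\sqrt{v_j}-\sqrt{\hat v_j})^2}{\hat b_j}\le U.$$
Write $v_j-\hat v_j=(\sqrt{v_j}-\sqrt{\hat v_j})^2+2\sqrt{\hat v_j}(\sqrt{v_j}-\sqrt{\hat v_j})$. By (5) and Cauchy–Schwarz,
$$|F(\hat B)|\le2U+2\sqrt{\hat BU}.$$

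If $\hat B\le36U$, then $\Delta(\hat p)\le B\le50U$, and we are done. Otherwise $|F(\hat B)|\le3\sqrt{\hat BU}\le\hat B/2$, so $B\ge\hat B/2$. Integrating (3) between $B$ and $\hat B$ then gives
$$|V(B)-V(\hat B)|\le2\Lambda|F(\hat B)|/\hat B.\tag{6}$$

*Step 3: the revenue loss.* Put $\psi(z)=z(e^z-1)\ge\phi(z)$. We claim that
$$\phi(y+z)\le C\big(\phi(y)+e^y\psi(z)\big)\qquad(y\ge-1,\ z\in\mathbb R).$$
Indeed, $\phi(y+z)=\phi(y)+e^y\phi(z)+(e^y-1)z$. The last term matters only when $yz>0$. If $|y|\le1$, it is at most $\psi(y)+\psi(z)\le C\phi(y)+e^{y+1}\psi(z)$. If $y>1$, it is at most $e^y(1+z^2)\le C\phi(y)+e^y\psi(z)$.

Apply the claim in (5), and note that $\sum_jw_j\psi(z_j)/b_j=(\hat B-B)(V(B)-V(\hat B))$. By (6),
$$\Delta(\hat p)\le Cq_0(\hat p)\big(U+2\Lambda F(\hat B)^2/\hat B\big)\le Cq_0(\hat p)\Lambda U.$$
Since $q_0(\hat p)\le9/(4Z)$ and $Z\le\Lambda$, this is at most $C\Lambda^2h/L$. ∎

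## Appendix C. Proof of Theorem 2

In this appendix, $c_*$ and $C_*$ may depend on $d,K,W,L$, and $T$ is large in terms of these parameters.

The odds $\omega_j=\hat q_j/(1-\hat q_j)$ are at most $\hat v_j$. Lemma 4 therefore gives $e\le e^{\xi_j}\le e+2W$. On $[e,\infty)$, the function $z/\log^2z$ first decreases and then increases, with minimum $e^2/4$. Hence
$$e^{\xi_j}/\xi_j^2\le\max\{e,2\Gamma\}=2\Gamma.\tag{7}$$
All prices lie in $[0,4\Lambda/L]$, and each period loses at most $2\Lambda/L$. Lemma 1 applies, with $\mathcal E(T)\le4d\log T$.

We use two comparisons. Let $q$ be the true choice vector at such prices. Let $q'$ result from changing the utilities by a vector $u$, where $u_0=0$. Then
$$H^2(q,q')\ge c_*\min\{1,\|u\|^2\},\tag{8}$$
$$H^2(q,q')\ge c\,\mathrm{Var}_{j\sim q'}(u_j)\qquad\text{if }\|u\|_\infty\le1.\tag{9}$$
For (8), all $q_j$ are at least $e^{-2G}/(K+1)$, so the utilities are Lipschitz functions of $\sqrt{q'}$ in a fixed neighborhood of $\sqrt q$. For (9), write $q_j=q_j'e^{\beta-u_j}$, where $|\beta|\le1$. Then use $|e^{z/2}-1|\ge c|z|$ for $|z|\le2$.

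We divide the periods into three classes.

**Uncertain periods.** These have $\varsigma_t>\tau$. One of the $2k_t$ variables then has standard deviation at least $\tau/2$. By the density bound in Proposition 1, it differs from its true value by at least $\tau/8$ with $\rho_t$-probability at least $1/2$. On this event, the utility of that product is wrong by at least $c_*\tau$ at one of the prices $0$ and $1/L$.

By (8), $\mathbb E_th_t(p_t)\ge c_*\tau^2$. Lemma 1 bounds the expected number of uncertain periods by $C_*\log^7T$.

**Misleading periods.** These have $\varsigma_t\le\tau$, but one of the $2k_t$ variables is wrong by more than $1/\log T$ at $\gamma_t$. Its standard deviation is at most $2\tau$, and its mean is at least $1/(2\log T)$ from its true value.

By the tail bound in Proposition 1, some halfspace whose boundary contains $\gamma^*$ has $\rho_t$-mass at most $\exp(1-\frac14\log^2T)$. This halfspace has $\nu$-mass $1/2$. Data processing gives $\mathrm{KL}(\nu\|\rho_t)\ge\frac18\log^2T-2$. By Lemma 1(2) and Markov's inequality, each period is misleading with probability at most $1/T$.

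**Remaining periods.** Use the notation of (5), and let $\delta_j=\log(v_j/\hat v_j)$. We have $\|y\|+\|\delta\|\le C_*/\log T$, $\hat q_j\ge c_*$ and $q_j(\hat p_t)\le2\hat q_j$. By (5), $\|z\|\le C_*(\|y\|^2+\|\delta\|)$. Since $\phi(s)\le s^2$ for $|s|\le1$,
$$\Delta_t(\hat p_t)\le\frac4L\sum_j\hat q_jy_j^2+C_*(\|y\|^4+\|\delta\|^2)\le\frac5L\sum_j\hat q_jy_j^2+C_*\|\delta\|^2.\tag{10}$$

At $p^{(j)}$, the utility errors are still $\delta_i$ for $i\ne j$, while the error for product $j$ is $\delta_j-\xi_jy_j$. The estimated odds of product $j$ become $o=\min\{\omega_j/e,1\}$. Its purchase indicator thus has estimated variance $o/(1+o)^2\ge\hat q_j/(4e)$.

Apply Lemma 2 and (9), together with $\mathrm{Var}(A+A')\ge\frac12\mathrm{Var}(A)-\mathrm{Var}(A')$. This gives
$$\hat q_j\xi_j^2y_j^2\le C\big(h_t(p^{(j)})+\|\delta\|^2\big).$$
Also, $\|\delta\|^2\le C_*h_t(\hat p_t)$ by Lemma 2 and (8). The vector $\hat p_t$ is posted with probability at least $1/2$. Therefore (7) and (10) imply
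$$\Delta_t(\hat p_t)\le\frac{C\Gamma}L\sum_je^{-\xi_j}h_t(p^{(j)})+C_*h_t(\hat p_t)\le\Big(\frac{C\Gamma}{L\varepsilon}+C_*\Big)\mathbb E_th_t(p_t).$$

It remains to bound the cost of the experiments. In (2) at $p^{(j)}$, the argument of $\phi$ for product $j$ is $y_j+z_j+(1+y_j)\xi_j\in[0,\xi_j+1]$. That term is at most $q_j(\hat p_t)e^{\xi_j+1}/L$. The other terms total at most $C_*/\log^2T$. Hence
$$\sum_j\varepsilon e^{-\xi_j}\Delta_t(p^{(j)})\le3\varepsilon/L.$$

Summing over the three classes and using Lemma 1, we obtain
$$R^\pi(T)\le\frac{3\varepsilon T}L+\frac{C\Gamma d\log T}{L\varepsilon}+C_*\log^7T.$$
Substitute the value of $\varepsilon$. The last term is absorbed for large $T$. ∎

## Appendix D. Lower bound technical proofs

### D.1. Proofs of Theorem 3 and Corollary 1

Throughout, $W\ge\max\{1,16L\}$ and $\lambda=\log(e+W)$. Let $w$ solve $w+\log w=W/4-1$. Then $W/8\le w\le W$.

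Define the one-product market $M_\zeta$ by
$$a=W/4+\zeta(1+w),\qquad b=2L(1+\zeta).$$
Write each price as $p=(1+w+y)/(2L)$, with $y\in\mathbb R$. The utility is then $\log w-(1+\zeta)y$. Let $Q_{\zeta,y}$ be the law of the purchase, and let $g_\zeta(y)=2L\Delta(p)$.

**Lemma 5.** *Let $0<\eta\le\min\{1/32,1/\lambda\}$ and $|\zeta|,|\zeta'|\le4\eta/3$. If $\zeta y\ge0$, then $g_\zeta(y)\ge c\zeta^2$. For every $y$,*
$$\mathrm{KL}(Q_{\zeta,y}\|Q_{\zeta',y})\le\frac C\Gamma(\zeta-\zeta')^2\big(g_\zeta(y)+\eta^2\big).$$

**Lemma 6.** *There is an absolute $c_0>0$ with the following property. Suppose that positive integers $m,J,n$ and a number $\eta>0$ satisfy*
$$m\le d-2,\qquad mJn\le T,\qquad\eta\le1/\lambda,\qquad\eta\sqrt m\,4^J\le1/8,\qquad n\eta^4\le c_0\Gamma.$$
*Then $R^*(T)\ge c\,mJn\eta^2/L$.*

**Proof of Theorem 3.** Let $N=T/\Gamma\ge\lambda^6$, $\bar d=\min\{d,N^{1/3}\}$ and $z=N/\bar d^3\ge1$. Then $D(N)=\bar d\log(ez)$. Choose
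$$m=\lceil\bar d/3\rceil,\qquad J=1+\Big\lfloor\frac{\log z}{16}\Big\rfloor,\qquad n=\Big\lfloor\frac T{mJ}\Big\rfloor,\qquad\eta=c_1\Big(\frac{mJ}N\Big)^{1/4},$$
where $c_1=\min\{1/32,c_0^{1/4}\}$.

We have $m\le\min\{\bar d,d-2\}$ and $J\le z^{1/16}$. It follows that $D(N)/51\le mJ\le N^{1/3}\le T$. Moreover,
$$\eta\le c_1N^{-1/6}\le1/\lambda,\qquad\eta\sqrt m\,4^J\le c_1(J/z)^{1/4}\,4z^{1/8}\le1/8,\qquad n\eta^4\le c_0\Gamma.$$
Since $mJn\ge T/2$, Lemma 6 gives $R^*(T)\ge cT\eta^2/L\ge c\sqrt{\Gamma TD(N)}/L$. ∎

**Proof of Corollary 1.** The function $D(z)/z$ is nonincreasing. Hence $D_1\le G^4\Lambda^2D(T)$, $D(T)\le T$ and $\Gamma D(T/\Gamma)\ge D(T)$. Part 1 follows from Theorems 1 and 3 when $T\ge(e+W)\lambda^4$.

For smaller $T$, the quantity $\sqrt{TD(T)}$ is bounded in terms of $W$. Lemma 6 with $m=J=n=1$ and $\eta=\min\{c_1,1/\lambda\}$ then supplies the lower bound.

Part 2 follows from Theorems 2 and 3, since $D(T/\Gamma)\ge\frac12d\log T$ when $T\ge\Gamma^2d^6$. ∎

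### D.2. Proofs of the main lemmas

**Proof of Lemma 5.** Put $Y=(1+\zeta)y$. By (1), the optimal price satisfies $bp=1+v(p)$. The corresponding value $Y_\zeta$ therefore solves
$$\frac{Y_\zeta+w(1-e^{-Y_\zeta})}{1+w}=-\zeta.$$
The left side is increasing, vanishes at zero, and has derivative in $[1/2,2]$ on $[-1/2,1/2]$. Thus $Y_\zeta$ has the sign of $-\zeta$, and $|\zeta|/2\le|Y_\zeta|\le2|\zeta|\le1/12$.

The purchase probability is $w/(w+e^Y)$. From (2) and the inequality $\phi(s)\ge c\min\{s^2,1\}\max\{1,e^s\}$,
$$g_\zeta(y)\ge c\min\{(Y-Y_\zeta)^2,1\}\,\frac{w\max\{1,e^Y\}}{w+e^Y}.\tag{11}$$
The last fraction is at least $w/(w+1)\ge1/9$. This proves the first claim. It also shows that $\min\{y^2,1\}\le C(g_\zeta(y)+\eta^2)$.

By Taylor's theorem for $u\mapsto\log(1+e^u)$, the divergence equals $\frac12(\zeta-\zeta')^2A$. Here
$$A=y^2\frac{we^{Y'}}{(w+e^{Y'})^2},\qquad Y'=(1+\zeta'')y,$$
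for some $\zeta''$ between $\zeta$ and $\zeta'$. We bound $A$ in three ranges.

- If $y\le2$, then $A\le y^2e^{Y'}/w\le C\min\{y^2,1\}/w\le C(g_\zeta(y)+\eta^2)/w$.
- If $2<y\le4\lambda$, then $|Y'-Y|\le11$ and $Y-Y_\zeta\ge1$. By (11),
$$A\le\frac{C\lambda^2}w\cdot\frac{we^Y}{w+e^Y}\le\frac{C\lambda^2}w\,g_\zeta(y).$$
- If $y>4\lambda$, then $A\le y^2we^{-3y/4}\le y^2e^{-y/4}/w\le C/w$, while $g_\zeta(y)\ge c$ by (11).

The result follows from $1/w\le\lambda^2/w\le32/\Gamma$. ∎

**Proof of Lemma 6.**

*The instances.* For $s\in\{-1,1\}^{m\times J}$, set
$$\vartheta_i=2\eta\sum_{l=1}^Js_{il}4^{J-l},\qquad\text{so that }|\vartheta_i|\le\frac1{12\sqrt m}.$$
The coordinate pairs of the parameter are
$$(\theta_1^*,\alpha_1^*)=(W/2,0),\qquad(\theta_2^*,\alpha_2^*)=(0,W/2),\qquad(\theta_{i+2}^*,\alpha_{i+2}^*)=\vartheta_i(1+w,\,2L)\quad(i\le m).$$
All other coordinates are zero. Since $1+w\le2W$ and $2L\le W/8$, we have $\|\gamma^*\|\le W$.

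Run the phases $(i,k)$, for $i\le m$ and $k\le J$, in lexicographic order. Each lasts $n$ periods. Define
$$\beta_{ik}=\eta\sum_{l<k}s_{il}4^{k-l},\qquad\zeta_{ik}=\eta\sum_{l\ge k}s_{il}4^{k-l}.$$
Then $|\beta_{ik}|\le1/24$ and $s_{ik}\zeta_{ik}\in[2\eta/3,4\eta/3]$. In phase $(i,k)$, the feature vector has coordinates
$$x_1=\frac12-\frac{2\beta_{ik}(1+w)}W,\qquad x_2=\frac{4L(1-\beta_{ik})}W,\qquad x_{i+2}=\frac{4^{k-J}}2,$$
and is zero elsewhere. The absolute values of these coordinates are at most $2/3$, $1/3$ and $1/2$, so $\|x\|\le1$.

Since $x_{i+2}\vartheta_i=\beta_{ik}+\zeta_{ik}$, the market in this phase is exactly $M_{\zeta_{ik}}$. Its price sensitivity exceeds $L$. Any leftover periods repeat the last feature vector and contribute nonnegative regret.

*The regret.* Fix a policy. Let $r_{ik}(s)$ be the expected sum of $g_{\zeta_{ik}}(y_t)$ over phase $(i,k)$ under instance $s$. Let $\bar r$ be its average over $s,i,k$. It suffices to prove $\bar r\ge cn\eta^2$, so we may assume $\bar r\le n\eta^2$.

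Let $s'$ be $s$ with the sign $s_{ik}$ reversed. Let $\mathcal K_{ik}(s)$ be the KL divergence between the histories under $s$ and $s'$, stopped at the end of phase $(i,k)$. Up to that time, the two instances present identical features. Their markets differ only in the phases $(i,l)$ with $l\le k$, where the values of $\zeta$ differ by $2\eta4^{l-k}$. The chain rule and Lemma 5 give
$$\mathcal K_{ik}(s)\le\frac{C\eta^2}\Gamma\sum_{l\le k}16^{l-k}\big(r_{il}(s)+n\eta^2\big).$$
Average over $s,i,k$ and sum the geometric series. For sufficiently small $c_0$, the average divergence satisfies
$$\bar{\mathcal K}\le\frac{C\eta^2}\Gamma(\bar r+n\eta^2)\le2Cc_0\le\frac12.$$

By Lemma 5, a period of phase $(i,k)$ with $y_t\ge0$ costs at least $c\eta^2$ when $s_{ik}=1$. A period with $y_t<0$ costs at least $c\eta^2$ when $s_{ik}=-1$. Pinsker's inequality therefore yields
$$r_{ik}(s)+r_{ik}(s')\ge cn\eta^2\Big(1-\sqrt{\mathcal K_{ik}(s)/2}\Big).$$
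Averaging and using Jensen's inequality gives $\bar r\ge cn\eta^2/4$. Some instance has regret at least $mJ\bar r/(2L)$, which proves the lemma. ∎
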